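# How Much Memory Does Disturbance Response Control Need? Tight Rates without Incremental Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Disturbance Response Control (DRC) allows controllers to be combined convexly once each is written as a function of a window of $h+1$ natural states. The window is usually justified by assuming that the controller forgets its past exponentially fast, which cannot be expected of a black box. We determine what the window costs without this assumption. For a stable linear system with bounded inputs and disturbances, we compare the best worst-case average cost of memory-$h$ DRC with that of the best causal controller. The gap is $O(h^{-1})$ for convex costs, $O(h^{-3/2})$ for smooth convex costs, $O(h^{-2})$ for strongly convex costs, and $O(h^{-3})$ for smooth and strongly convex costs. Each rate is attained by a fixed system with six states and one input, the last with the cost $\|x\|^2+u^2$. We also give an explicit conversion of an arbitrary state feedback to DRC form that nearly preserves its state bound and its certified cost.

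**Keywords:** Learning-augmented control, disturbance response control, finite memory, minimax control

## 1. Introduction

Learning-augmented control pairs a machine-learned controller with a model-based one. Averaging two stabilizing feedback laws can destabilize a system, so Shen et al. (2024) average them in the DRC parameterization of Simchowitz et al. (2020), where stability survives convex combination. Their algorithm, λ-CLEAC, takes both controllers as functions of a finite window of natural states.

Most controllers do not come in this form. Theorem 4 of Shen et al. (2024) converts a Lipschitz state feedback with an error exponentially small in the window length, provided that the closed loop is incrementally exponentially input-to-state stable (Inc-Exp-ISS). That is a strong requirement on a black box. A feedback with hysteresis, for example, can be safe and cheap while remembering one disturbance forever. No finite window reproduces its actions, although a finite-memory controller might reach the same performance through different actions. We therefore ask: *If nothing is assumed about how a controller forgets, how much of its performance can a DRC controller with memory $h$ retain?*

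**Contributions.** We answer this question for the worst-case average cost. The gap between memory $h$ and unlimited memory has the following exact order in the worst case.

| Cost | Convex | Strongly convex |
|---|---|---|
| Possibly nonsmooth | $\Theta(h^{-1})$ | $\Theta(h^{-2})$ |
| Smooth | $\Theta(h^{-3/2})$ | $\Theta(h^{-3})$ |

The first row is achieved by combining a black box with its own restarts (Theorem 5). The second row uses a different idea: an adversary that exploits what the controller has forgotten also reveals it (Theorem 6). Each lower bound holds on one instance for all $h$ (Theorem 7). In particular, exponentially small truncation error can be impossible even for a nilpotent plant with a positive definite quadratic cost.

**Related Work.** Our results connect three lines of research.

*Truncation in disturbance-based control.* Exponentially small truncation errors are known for stabilizing linear controllers (Agarwal et al. (2019); Simchowitz et al. (2020)), for the stochastic linear quadratic regulator (Zhang et al. (2023)), and for Inc-Exp-ISS feedback (Shen et al. (2024)). Xu (2026) competes with policies that need not forget by simulating them over the entire history. We keep the finite window and compare against all causal controllers. The proof of Theorem 5 shares two ingredients with Xu's analysis: the error recursion for a changing mixture of trajectories, and the use of the Jensen gain from strong convexity to pay for the changes.

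*Online algorithms with bounded recall.* Pacut et al. (2021) obtain finite-window algorithms from periodic resets. Schneider and Vodrahalli (2024) average over restarts in prediction with experts, and Lin et al. (2012) average staggered planning horizons. Our $O(h^{-1})$ bound adapts this device. To our knowledge, the other three rates and the matching lower bounds for control are new.

*Information-theoretic analysis.* Theorem 6 uses minimax duality with an entropy budget, in the manner of Russo and Van Roy (2016) and Bubeck et al. (2015), and a multiscale step in the spirit of Asadi et al. (2018). Sharan et al. (2018) use an entropy budget to show that short windows suffice for prediction without mixing.

## 2. Problem Formulation and Preliminaries

### 2.1. Problem Formulation

Consider the system

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0,\quad u_t\in\mathcal U\subset\mathbb R^m,\quad w_t\in\mathcal W\subset\mathbb R^n,$$

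with a convex stage cost $c:\mathbb R^{n+m}\to\mathbb R$. Norms are Euclidean unless stated otherwise.

**Assumption 1** *We have $\|A\|\le\rho$ for some $\rho\in(0,1)$. The set $\mathcal U$ is compact and convex, and $\mathcal W$ is compact and contains $0$.*

Every Schur stable $A$ satisfies the first condition after a change of coordinates. Stability of $A$ and boundedness of inputs and disturbances are also assumed by Shen et al. (2024).

Fix $R>0$ with $\|Bu+w\|\le(1-\rho)R$ on $\mathcal U\times\mathcal W$. The ball $\mathcal X=\{\|x\|\le R\}$ is then invariant under all inputs and disturbances. Let $L$ be a Lipschitz constant of $c$ on $\mathcal X\times\mathcal U$, and put $L_V=L/(1-\rho)$. We call $c$ *$\beta$-smooth* if $\nabla c$ is globally $\beta$-Lipschitz, and *$\alpha$-strongly convex* if $c-\frac\alpha2\|\cdot\|^2$ is convex.

A causal controller $\pi$ chooses $u_t\in\mathcal U$ as an arbitrary function of $w_0,\dots,w_{t-1}$. Its cost and the optimal cost are

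$$J(\pi)=\limsup_{T\to\infty}\ \sup_{w}\ \frac1T\sum_{t<T}c(x_t,u_t),\qquad J^*=\inf_\pi J(\pi).$$

### 2.2. DRC parameterization and cost certificates

The natural states satisfy $x^n_{t+1}=Ax^n_t+w_t$, with $x^n_t=0$ for $t\le0$ and $w_t=0$ for $t<0$.

**Definition 2** *A **memory-$h$ DRC controller** has the form $u_t=\mathcal G(x^n_{t-h},\dots,x^n_t)\in\mathcal U$, where $\mathcal G$ is arbitrary. We write $J_h$ for the infimum of $J$ over these controllers.*

Since $w_t=x^n_{t+1}-Ax^n_t$, every $\mathcal U$-valued function of $w_{t-h},\dots,w_{t-1}$ is such a controller.

**Definition 3** *A feedback $g:\mathcal X\to\mathcal U$ has the **certificate** $(V,\gamma)$ if*

$$c(x,g(x))+V(Ax+Bg(x)+w)\le V(x)+\gamma\qquad\text{for all }x\in\mathcal X,\ w\in\mathcal W.\tag{1}$$

A certificate requires neither continuity of $g$ nor convergence of its trajectories to one another. The following standard fact, proved in Appendix A.1, shows that certified feedbacks attain the optimal cost.

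**Lemma 4** *Some feedback $g$ has a certificate $(V,J^*)$ in which $V$ is convex and $L_V$-Lipschitz.*

## 3. Main Results

We first describe the conversion to DRC form (Section 3.1) and its guarantees (Section 3.2). We then turn to smooth costs (Section 3.3). The proofs are in the appendices.

### 3.1. Proposed Algorithm

At every step we start a new simulated copy of $g$ from the origin, and we feed all copies the true disturbances. A copy of age $k$ receives the confidence

$$\theta_k=\frac2h\sin^2\frac{\pi k}{h},\qquad k=0,\dots,h.$$

For $h\ge2$ these weights sum to one. They discretize the density of least Fisher information on an interval (see Bickel (1981)).

> **Algorithm 1: Blended Restarts**
>
> **Data:** System parameters $A,B$; feedback $g:\mathcal X\to\mathcal U$; memory $h\ge2$
>
> At each time $t\ge0$:
> 1. Recover $w_{t-h},\dots,w_{t-1}$ from $x^n_{t-h},\dots,x^n_t$.
> 2. For $k=0,\dots,h$, simulate $y_{s+1}=Ay_s+Bg(y_s)+w_s$ from $y_{t-k}=0$, and call the state reached at time $t$ $y_t^k$.
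> 3. Apply $u_t=\sum_k\theta_k\,g(y_t^k)$.

Algorithm 1 is a memory-$h$ DRC controller. If the copies are stored between steps, it calls $g$ at most $h$ times per step.

### 3.2. Stability and Cost Guarantees

**Theorem 5** *Let $\mathcal G$ be Algorithm 1 applied to any $g:\mathcal X\to\mathcal U$.*

*(a) If $g$, started at the origin, keeps the state in a convex set $\mathcal C$ for all disturbances, then under $\mathcal G$*

$$\operatorname{dist}(x_t,\mathcal C)\le\rho^tR+\frac{4R}{(1-\rho)h}.$$

*(b) Suppose that $g$ has a certificate $(V,\gamma)$ with $V$ Lipschitz, and put $\Lambda=\operatorname{Lip}(V)+L_V$. Then $J(\mathcal G)\le\gamma+8\Lambda R/h$. If $c$ is $\alpha$-strongly convex with $\alpha>0$, then*

$$J(\mathcal G)\le\gamma+\frac{16\pi^2\Lambda^2}{\alpha h^2}+\frac{4\pi^2\Lambda R}{h^3}.$$

The proof is in Appendix A.2. The algorithm does not use $c$, $\mathcal C$ or $V$, so it inherits all such guarantees of $g$ at once. With Lemma 4, part (b) gives the upper bounds in the first row of the table.

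Part (a) lets λ-CLEAC take an arbitrary feedback as advice. If $g$ keeps the state norm a fixed margin below the threshold of λ-CLEAC, then for large $h$ the converted advice has zero stability violation after a transient.

### 3.3. Faster Rates for Smooth Costs

**Theorem 6** *If $c$ is $\beta$-smooth, then for $h\ge8$,*

$$J_h-J^*\le C\sqrt n\,h^{-3/2}.$$

*If $c$ is also $\alpha$-strongly convex with $\alpha>0$, then*

$$J_h-J^*\le C\,n\,h^{-3}.$$

*The constant $C$ depends only on $\rho,R,L,\beta$ and, in the second bound, on $\alpha$.*

The proof is in Appendix B. For a smooth cost, the leading price of moving confidence between copies is linear in their displacement. It averages to zero unless the coming disturbances are correlated with the information being discarded. Correlated disturbances, however, write that information back into the window. The resulting controller comes from a convex program of exponential size, and we do not claim that it can be computed efficiently.

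## 4. Lower Bounds

**Theorem 7** *There is a pair $(A,B)$ with $n=6$, $m=1$ and $A^2=0$ for which the following holds with $\mathcal U=[-1,1]$. In each case below, there are a cost $c$, a norm on $\mathbb R^6$ with unit ball $\mathcal W$, and a constant $c_0>0$ such that $J_h-J^*\ge c_0h^{-e}$ for all $h\ge1$:*

1. *$c$ is convex and $e=1$;*
2. *$c$ is strongly convex and $e=2$;*
3. *$c$ is smooth and convex and $e=3/2$;*
4. *$c(x,u)=\|x\|^2+u^2$ and $e=3$.*

*The bounds remain true if $\mathcal G$ may depend on $t$.*

The proof is in Appendix C. The disturbance instructs the controller to store a sign at amplitude $d$, hold it, and finally clear it. In case 4, the adversary takes $d\asymp h^{-3/2}$ and tests the stored sign with noise whose bias is too small to identify reliably within one window.

**Corollary 8** *On these instances, a controller $\pi$ whose actions are uniformly approximable by memory-$h$ DRC controllers with error $o(h^{-e})$ has $J(\pi)>J^*$.*

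Indeed, projecting the approximations onto $\mathcal U$ and using stability of $A$ gives $J_h\le J(\pi)+o(h^{-e})$. Thus every controller with exponentially small truncation error is strictly suboptimal on these instances.

## 5. Concluding Remarks

Finite-memory DRC approaches the optimal worst-case cost without any incremental stability. The convergence is polynomial, with an exponent set by the smoothness and curvature of the cost. Three questions remain open: whether the smooth rates can be attained efficiently, whether their dependence on $n$ is necessary, and whether $h^{-3}$ is tight for quadratic costs when $\mathcal W$ is a cube or a Euclidean ball. Our lower bounds use specially constructed norms.

## Appendix A. Certificates and Blended Restarts

### A.1. Proof of Lemma 4

Define

$$\mathcal TV(x)=\min_{u\in\mathcal U}\Big[c(x,u)+\max_{w\in\mathcal W}V(Ax+Bu+w)\Big].$$

This operator is nonexpansive in the supremum norm. It preserves convexity, and it preserves $L_V$-Lipschitz continuity because $L+\rho L_V=L_V$. The convex $L_V$-Lipschitz functions vanishing at $0$ form a compact convex subset of $C(\mathcal X)$. Schauder's theorem, applied to $V\mapsto\mathcal TV-\mathcal TV(0)$, gives $\mathcal TV=V+\gamma$.

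A minimizing $g$ satisfies (1), so $J^*\le\gamma$ by telescoping. Against any causal controller, maximizing disturbances give $c(x_t,u_t)+V(x_{t+1})\ge V(x_t)+\gamma$. Hence $J^*\ge\gamma$. ∎

### A.2. Proof of Theorem 5

Let $\bar y_t=\sum_k\theta_ky_t^k$ and $e_t=x_t-\bar y_t$. Since $y_{t+1}^{k+1}=Ay_t^k+Bg(y_t^k)+w_t$ and $\theta_0=\theta_h=0$,

$$e_{t+1}=Ae_t+\omega_{t+1},\qquad\omega_t=\sum_{k=1}^h(\theta_{k-1}-\theta_k)y_t^k.\tag{2}$$

The coefficients in $\omega_t$ sum to zero, and their absolute values sum to at most $4/h$. Thus $\|\omega_t\|\le4R/h$. Part (a) follows from $\bar y_t\in\mathcal C$ and $\|e_0\|\le R$.

For (b), allow $\alpha=0$ and put

$$D_t^k=\|y_t^k-\bar y_t\|\le2R,\qquad S_t=\sum_{k=1}^h|\theta_k-\theta_{k-1}|D_t^k,\qquad\bar V_t=\sum_k\theta_kV(y_t^k).$$

Because the coefficients sum to zero, $\|\omega_t\|\le S_t$. For the same reason, averaging (1) over the copies gives

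$$\sum_k\theta_kc(y_t^k,g(y_t^k))\le\gamma+\bar V_t-\bar V_{t+1}+\operatorname{Lip}(V)S_{t+1}.$$

By Jensen's inequality with strong convexity,

$$c(x_t,u_t)\le\sum_k\theta_kc(y_t^k,g(y_t^k))-\frac\alpha2\sum_k\theta_k(D_t^k)^2+L\|e_t\|.$$

Summing over time and using (2), we obtain, uniformly in $w$,

$$\sum_{t<T}c(x_t,u_t)\le\gamma T+\sum_{t<T}\Big[\Lambda S_t-\frac\alpha2\sum_k\theta_k(D_t^k)^2\Big]+O(1).\tag{3}$$

The first bound follows from $S_t\le8R/h$.

For $1\le k<h$ we have $\sin(\pi k/h)\ge2/h$, so

$$|\theta_k-\theta_{k-1}|=\frac2h\Big|\sin\frac{(2k-1)\pi}h\Big|\sin\frac\pi h\le\frac{8\pi}{h^2}\sin\frac{\pi k}h.$$

When $\alpha>0$, maximizing over $D_t^k$ bounds the contribution of this $k$ to the bracket in (3) by

$$\frac{\Lambda^2(\theta_k-\theta_{k-1})^2}{2\alpha\theta_k}\le\frac{16\pi^2\Lambda^2}{\alpha h^3}.$$

The index $k=h$ contributes at most $2R\Lambda\theta_{h-1}\le4\pi^2\Lambda R/h^3$. Adding these bounds finishes the proof. ∎

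## Appendix B. Proof of Theorem 6

Take $g$ and $V$ from Lemma 4. Throughout, $C$ denotes constants with the dependence stated in the theorem. For the first bound set $\alpha=0$ and $\Psi(H,K)=\sqrt{K/H}$. For the second set $\Psi(H,K)=K/H^2$.

### B.1. Forgetting a hidden label

Consider $H$ steps of the system from $x_0=\xi\in\mathcal X$, together with a target $y\in\mathcal X$. Define the excess

$$\mathcal E=\sum_{k<H}\big(c(x_k,u_k)-J^*\big)+V(y)-V(\xi)+L_V\|x_H-y\|.$$

It is convex in $(u_0,\dots,u_{H-1},y)$.

An *$(H,K)$-problem* consists of:

- a finite probability space with a filtration $(\mathcal F_k)$;
- $\mathcal F_{k+1}$-measurable disturbances $w_k\in\mathcal W$;
- a random label $Z$ with entropy $\operatorname{Ent}(Z)\le K$;
- a $\sigma(\mathcal F_0,Z)$-measurable initial state $\xi\in\mathcal X$.

A solution consists of $\sigma(\mathcal F_k,Z)$-measurable inputs $u_k\in\mathcal U$ and an $\mathcal F_H$-measurable target $y$. So the inputs may use the label, but the target may not. Let $\Delta(H,K)$ be the supremum, over all $(H,K)$-problems, of the minimal $\mathbb E\,\mathcal E$.

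**Lemma 9** *For $H,H'\ge2$, $K\ge1$ and $0<r\le1$,*

$$\Delta(H,K)\le C\,\Psi(H,K),\qquad\Delta(H+H',K)\le C\,r\,\Psi(H,K)+\Delta\big(H',n\log(23/r)\big).$$

**Proof.** *Step 1: the copies.* Let $\xi_k$ be the trajectory of $g$ from $\xi$. For $1\le j\le H$ put

$$m_j=\mathbb E[\xi_j\mid\mathcal F_j],\qquad v_j=\mathbb E\|\xi_j-m_j\|^2\le R^2.$$

Let $Z_j\in\mathbb Z^n$ be the coordinatewise rounding of $(\xi_j-m_j)/(r\sqrt{v_j/n})$, with $Z_j=0$ if $v_j=0$. Put $m_j'=\mathbb E[\xi_j\mid\mathcal F_j,Z_j]$. The rounding cells are cubes of diameter $r\sqrt{v_j}$, so $\|\xi_j-m_j'\|\le r\sqrt{v_j}$.

Also $\mathbb E\|Z_j\|_1\le2n/r$. Gibbs' inequality against the law proportional to $e^{-r\|z\|_1}$ gives

$$\operatorname{Ent}(Z_j)\le2n+n\log(3/r)\le n\log(23/r).\tag{4}$$

Let $\lambda_j=\sin^2\frac{\pi j}{2H}$ and $\delta_j=\lambda_j-\lambda_{j-1}=\sin\frac{(2j-1)\pi}{2H}\sin\frac\pi{2H}$. Then

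$$\lambda_j\ge\frac{j^2}{H^2},\qquad\delta_j\le\frac{C(H-j+1)}{H^2},\qquad\delta_j\le\frac{2\pi}H\sqrt{\lambda_j(1-\lambda_j)}\ \text{ for }j<H.\tag{5}$$

The original copy $\xi_k$ starts with weight one. At each time $j=1,\dots,H$ it gives up weight $\delta_j$ to two new copies of $g$: a *public* copy started at $m_j$ with weight $r\delta_j$, and a *coarse* copy started at $m'_j$ with weight $(1-r)\delta_j$. We apply the weighted average of the copies' inputs.

Write $\bar x_k$, $\bar c_k$ and $\bar V_k$ for the weighted averages of the copies' states, costs and values of $V$. By linearity,

$$e_k:=x_k-\bar x_k=\sum_{j=1}^k\delta_jA^{k-j}\psi_j,\qquad\psi_j=\xi_j-rm_j-(1-r)m_j'.$$

Here $\mathbb E[\psi_j\mid\mathcal F_j]=0$ and $\mathbb E\|\psi_j\|^2\le4r^2v_j$. In particular, (5) gives $\mathbb E\|e_H\|\le Cr/H^2$.

Since $V$ is convex, $\mathbb EV(m_j)$ and $\mathbb EV(m'_j)$ are at most $\mathbb EV(\xi_j)$. Averaging (1) and telescoping therefore gives

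$$\mathbb E\Big[\sum_{k<H}(\bar c_k-J^*)+\bar V_H-V(\xi)\Big]\le0.\tag{6}$$

*Step 2: the actual cost.* At $k=0$ the actual cost equals $\bar c_0$. Fix $1\le k<H$. Let $z=(\xi_k,g(\xi_k))$, which has weight $a=1-\lambda_k$. Let $\hat z_k$ be the normalized average state-input pair of the public copies. It has weight $b=r\lambda_k$ and is $\mathcal F_k$-measurable.

The pair $(x_k,u_k)$ is the weighted average of $z$, the point $\hat z_k+(e_k,0)/b$, and the coarse copies. Jensen's inequality for this average gains at least

$$\frac\alpha2ab\,\big\|z-\hat z_k-(e_k,0)/b\big\|^2\ge\frac\alpha4ab\,\|z-\hat z_k\|^2-\frac{\alpha\|e_k\|^2}{2b}.$$

By smoothness,

$$b\,c\big(\hat z_k+(e_k,0)/b\big)\le b\,c(\hat z_k)+\langle\nabla_xc(\hat z_k),e_k\rangle+\frac{\beta\|e_k\|^2}{2b}.$$

Now use convexity on $c(\hat z_k)$, together with $\alpha\le\beta$ and $\mathbb E\|z-\hat z_k\|^2\ge v_k$. This gives

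$$\mathbb E[c(x_k,u_k)-\bar c_k]\le\mathbb E\langle\nabla_xc(\hat z_k),e_k\rangle+\frac{\beta\,\mathbb E\|e_k\|^2}{r\lambda_k}-\frac{\alpha r}4\lambda_k(1-\lambda_k)v_k.\tag{7}$$

By Cauchy–Schwarz, $\|e_k\|^2\le(1-\rho)^{-1}\sum_{j\le k}\rho^{k-j}\delta_j^2\|\psi_j\|^2$. Since $\lambda_k\ge\lambda_j$, (5) shows that the middle terms of (7) sum to at most $CrH^{-2}\sum_{j<H}(1-\lambda_j)v_j$.

*Step 3: the linear terms.* For $j\le k$, let $P$ and $Q$ be the conditional laws of $Z$ given $\mathcal F_k$ and $\mathcal F_j$. Put

$$I_{jk}=\mathbb E\,\mathrm{KL}(P\|Q)=\operatorname{Ent}(Z\mid\mathcal F_j)-\operatorname{Ent}(Z\mid\mathcal F_k).$$

On each atom of $\mathcal F_j$, the vector $\psi_j$ is a function of $Z$ with $Q$-mean zero. Cauchy–Schwarz and the inequality $\sum(\sqrt P-\sqrt Q)^2\le\mathrm{KL}(P\|Q)$ give

$$\big\|\mathbb E[\psi_j\mid\mathcal F_k]\big\|=\Big\|\sum\psi_j\,(P-Q)\Big\|\le\Big(2\sum\|\psi_j\|^2(P+Q)\Big)^{1/2}\mathrm{KL}(P\|Q)^{1/2}.$$

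The expectation of the right side is at most $4r\sqrt{v_jI_{jk}}$. The gradient $\nabla_xc(\hat z_k)$ is $\mathcal F_k$-measurable and has norm at most $L$, so

$$\mathbb E\langle\nabla_xc(\hat z_k),e_k\rangle\le4rL\sum_{j\le k}\delta_j\rho^{k-j}\sqrt{v_jI_{jk}}.$$

Put $\kappa_j=\sum_{k=j}^{H-1}\rho^{k-j}I_{jk}$. Telescoping the entropies gives $\sum_jI_{j,j+s}\le sK$, and hence $\sum_j\kappa_j\le CK$. By Cauchy–Schwarz in $k$ and (5), the sum of (7) over $k$ is at most

$$r\sum_{j=1}^{H-1}\Big[\frac CH\sqrt{\lambda_j(1-\lambda_j)v_j\kappa_j}+(1-\lambda_j)v_j\Big(\frac C{H^2}-\frac{\alpha\lambda_j}4\Big)\Big].\tag{8}$$

If $\alpha=0$, then (8) is at most $Cr(\sqrt{K/H}+1/H)$.

If $\alpha>0$, bound the first term in the bracket by $\frac\alpha8\lambda_j(1-\lambda_j)v_j+C\kappa_j/H^2$. By (5), the remaining factor $C/H^2-\alpha\lambda_j/8$ is positive for only a bounded number of indices $j$. So (8) is at most $CrK/H^2$.

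Combining either bound with (6) and the bound on $\mathbb E\|e_H\|$, we obtain

$$\mathbb E\Big[\sum_{k<H}(c(x_k,u_k)-J^*)+\bar V_H-V(\xi)+L_V\|e_H\|\Big]\le C\,r\,\Psi(H,K).\tag{9}$$

*Step 4: the target.* At time $H$ the original copy has weight zero. If $r=1$, only public copies remain. Then $y=\bar x_H$ is $\mathcal F_H$-measurable and $V(y)\le\bar V_H$, which proves the first claim.

For general $r$, the state of each remaining copy is $\sigma(\mathcal F_H,Z_j)$-measurable for a single $j$. By (4), it is the initial state of an $(H',n\log(23/r))$-problem with filtration $(\mathcal F_{H+k})$. Solve these problems separately, and average their inputs and targets with the copies' weights, which are deterministic. The result is admissible because $Z_j$ is $\sigma(\mathcal F_j,Z)$-measurable.

At time $H+k$ the actual state differs from the averaged state by $A^ke_H$. This adds at most

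$$\Big(L\sum_{k<H'}\rho^k+L_V\rho^{H'}\Big)\|e_H\|=L_V\|e_H\|$$

to the excess. Convexity and (9) now give the second claim. ∎

### B.2. Iterating over scales

Let $H=2^{I+1}$ be the largest power of two with $4H\le h$. Put

$$H_i=2^{-i}H,\qquad r_i=16^{-i},\qquad K_i=n\log(23/r_{i+1}),\qquad N=\sum_{i=0}^IH_i=2H-2.$$

Apply the second claim of Lemma 9 with $(H_i,K_i,r_i)$ for $i=I,\dots,1$, and the first claim for $i=0$. Since $K_I=n\log(23H^4)$ and $\Psi(H_i,K_i)\le C(i+1)4^i\Psi(H,n)$,

$$\Delta\big(N,n\log(23H^4)\big)\le C\sum_{i=0}^I16^{-i}\,\Psi(H_i,K_i)\le C\,\Psi(H,n).\tag{10}$$

### B.3. From priors to a DRC controller

Take finite $RH^{-3}$-nets $\mathcal N\subset\mathcal X$ and $\mathcal W_0\subset\mathcal W$, with $|\mathcal N|\le(3H^3)^n$. Consider tables

$$U_k(\xi,w_0,\dots,w_{k-1})\in\mathcal U\quad(k<N),\qquad Y(w_0,\dots,w_{N-1})\in\mathcal X,$$

indexed by $\xi\in\mathcal N$ and $w\in\mathcal W_0^N$. These tables form a compact convex set, on which each $N$-step excess $\mathcal E(\xi,w)$ is convex and continuous.

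Every prior on $(\xi,w)$ defines a problem covered by (10), with $Z=\xi$ and $\mathcal F_k=\sigma(w_0,\dots,w_{k-1})$. By the minimax theorem, a single choice of tables satisfies

$$\mathcal E(\xi,w)\le C\,\Psi(H,n)\quad\text{for all }\xi,w.\tag{11}$$

Round $Y$ to $\mathcal N$, and round each disturbance to $\mathcal W_0$ before consulting the tables. This changes $\mathcal E$ by at most $CNH^{-3}\le C\Psi(H,n)$. Hence (11) holds on $\mathcal N\times\mathcal W^N$, with $Y$ taking values in $\mathcal N$.

Partition the integers into blocks of length $N$. In block $i$, apply the tables with $\xi^{(i)}$ equal to $Y$ of the preceding block's disturbances. Let $x^{(i)}$ be the trajectory that these inputs would produce from $\xi^{(i)}$. At step $k$ of the block, the actual state differs from $x_k^{(i)}$ by $A^kd_i$, where

$$d_{i+1}=A^Nd_i+x_N^{(i)}-\xi^{(i+1)}.$$

These differences cost at most $L_V\big(2R+\sum_i\|x_N^{(i)}-\xi^{(i+1)}\|\big)$ in total. When we sum (11) over the blocks, the values of $V$ telescope. The cost of $T$ steps is therefore at most

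$$T\big(J^*+C\Psi(H,n)/N\big)+O(1).$$

Each input uses fewer than $2N\le h$ past disturbances. Finally, average the $N$ controllers obtained by shifting the partition. The average is a time-invariant memory-$h$ DRC controller, and by linearity and convexity it obeys the same bound. Since $N\asymp H\asymp h$, the theorem follows. ∎

## Appendix C. Proof of Theorem 7

### C.1. The instances

Write $w=(o,p,b,a,q,s)$. The dynamics are

$$x_{t+1}=\big(u_t+o_t,\ \ u_t-x_t^{(1)}+p_t,\ \ b_t,\ \ x_t^{(3)}+a_t,\ \ q_t,\ \ s_t\big),$$

so $A^2=0$. The cost is

$$c(x,u)=\eta\big(u^2+(x^{(1)})^2\big)+f(x^{(2)},x^{(6)})+\sum_{i=3}^6(x^{(i)})^2.$$

With $\varphi_k(y,s)=\sum_{\pm,\pm}(\pm y\pm s-1)_+^k$, summed over all four sign choices, the parameters are:

| Case | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\eta$ | $0$ | $1$ | $0$ | $1$ |
| $f(y,s)$ | $\varphi_1$ | $\varphi_1+y^2$ | $\varphi_2$ | $y^2$ |

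Each cost has the required regularity, and each $f$ is even and nonnegative. Moreover $\varphi_k(y,1)\ge|y|^k$, with equality for $|y|\le2$, and $\varphi_k(y,0)=0$ for $|y|\le1$.

An *amplitude* is a number $d=256^{-j}$ with $j\ge1$. At amplitude $d$, the four *modes* $+$, $-$, hold and clear carry the labels $M\sqrt d$, $M\sqrt d/2$, $M\sqrt d/4$ and $M\sqrt d/8$. The labels are thus distinct powers of two times $M$. The allowed transitions are

$$\pm\to\text{hold},\qquad\text{hold}\to\text{hold},\qquad\text{hold}\to\text{clear},\qquad\text{clear}\to\pm.$$

An amplitude, a transition and a *probe* $\zeta\in\{-1,0,1\}$ define a disturbance vector as follows. Set $o=0$, and let $a$ and $b$ be the labels of the source and target modes. The source mode determines $p$, $s$ and a budget $\sigma$:

| Source | $p$ | $s$ | $\sigma$ |
|---|---|---|---|
| $\pm$ | $\zeta\mp d$ | $1$ | $f(\zeta,1)+2\eta d^2$ |
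| hold | $\zeta$ | $1$ | $f(\zeta,1)+2\eta d^2$ |
| clear | $0$ | $0$ | $f(d,0)=\eta d^2$ |

Finally, set $q=(\Gamma-\sigma-3b^2-2a^2-s^2)^{1/2}$. The constant $M$, and then $\Gamma$, will be chosen large.

We call these vectors and their negatives *commands*. A negated command keeps its amplitude, modes and budget. The *symbols* are the commands together with the twelve signed coordinate vectors. Let $\mathcal W$ be the closed convex hull of the symbols. It is compact, symmetric and has nonempty interior, so it is the unit ball of a norm.

The identity $(a_t+b_{t-1})^2=2a_t^2+2b_{t-1}^2-(a_t-b_{t-1})^2$ gives

$$\sum_{t<T}c(x_t,u_t)=\Gamma T+\sum_{t<T}\big[E_t-(a_t-b_{t-1})^2\big]+O(1),\tag{12}$$

where

$$E_t=\eta u_t^2+\eta(u_t+o_t)^2+f(u_t-u_{t-1}-o_{t-1}+p_t,s_t)+3b_t^2+2a_t^2+q_t^2+s_t^2-\Gamma.$$

If $w_{t-1}$ and $w_t$ are commands, this reduces to

$$E_t=2\eta u_t^2+f(u_t-u_{t-1}+p_t,s_t)-\sigma(w_t).\tag{13}$$

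### C.2. Unlimited memory achieves $J^*\le\Gamma$

First suppose that every disturbance is a symbol. If $w_{t-1}$ is not a command, play $u_t=0$. Otherwise let $d$ be its amplitude and let $\varsigma=\pm1$ record whether it is negated. Play

- $u_t=\pm\varsigma d$ if its target is $\pm$;
- $u_t=d\operatorname{sgn}(u_{t-1})$ if its target is hold, with $\operatorname{sgn}0=1$;
- $u_t=0$ if its target is clear.

There is an absolute constant $C_0$ such that $E_t\le C_0$ always, and $E_t\le C_0-\Gamma$ when $w_t$ is a signed coordinate vector. If $\Gamma\ge3C_0$, each such step pays for the two steps after it.

Apart from two initial steps, it remains to treat times at which $w_{t-2},w_{t-1},w_t$ are all commands.

Suppose that both junctions match, that is, $a_{t-1}=b_{t-2}$ and $a_t=b_{t-1}$. Then the three commands have the same amplitude and sign, and they follow allowed transitions. If the source of $w_t$ is not clear, then $|u_t|=d$ and $u_t-u_{t-1}+p_t=\varsigma\zeta$. If it is clear, then $u_t=0$ and $|u_{t-1}|=d$. In both situations (13) gives $E_t=0$.

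Otherwise, let $D$ be the largest of the three amplitudes. Since $|u_t|,|u_{t-1}|\le D$ and $f$ is locally Lipschitz, (13) gives $E_t\le C_1D$ for an absolute constant $C_1$. Some mismatched junction touches a command of amplitude $D$, and at that junction

$$|a-b|\ge\tfrac12\max(|a|,|b|)\ge M\sqrt D/16.$$

Each junction is charged by at most two steps. With $M^2=512C_1$, the negative squares in (12) cover all these charges. The total cost is therefore at most $\Gamma T+O(1)$.

For general $w_t\in\mathcal W$, choose a finitely supported law on symbols whose mean is within $2^{-t}$ of $w_t$. Play the expected input of the above controller under independent draws from these laws. This controller is causal, and its state differs from the expected state by a summable error. Jensen's inequality gives $J^*\le\Gamma$.

### C.3. The cost of memory $h$

Since $x_t^n=w_{t-1}+Aw_{t-2}$, a memory-$h$ input depends only on $t$ and the last $H=h+2$ disturbances. Put $N=2H+1$.

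The adversary fixes an amplitude $d$ and uses only unnegated commands with matching junctions. After one initial command with source clear, it plays rounds of $N+1$ steps. In each round the source modes at steps $k=0,\dots,N$ are

$$\nu,\ \text{hold},\ \dots,\ \text{hold},\ \text{clear},$$

where $\nu=\pm1$ is a fresh uniform sign. We index time within a round. Two facts will be used:

- The input $u_{-1}$ is independent of $\nu$.
- For $H<k\le N$, the input $u_k$ is a function of the time and of the probes of this round.

Put $\varepsilon_k=u_k-u_{k-1}-\nu d\,\mathbf 1_{k=0}$ for $0\le k<N$. By (13), the expected sum $X$ of the $E_k$ over the round satisfies

$$X\ge\sum_{k<N}\mathbb E\big[f(\varepsilon_k+\zeta_k,1)-f(\zeta_k,1)+2\eta(u_k^2-d^2)\big]-\eta d^2.\tag{14}$$

Telescoping and the first fact give

$$-\sum_{k<N}\mathbb E[\nu\varepsilon_k]=d-\mathbb E[\nu u_{N-1}].\tag{15}$$

By (12) and $J^*\le\Gamma$, it suffices to prove $X=\Omega(h^{1-e})$, uniformly over rounds and controllers.

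*Cases 1 and 2.* Set all probes to zero. Then $u_{N-1}$ is deterministic, and (15) gives $\sum_k\mathbb E|\varepsilon_k|\ge d$. By (14),

$$X\ge d-\eta(2N+1)d^2.$$

In case 1 take $d=1/256$. In case 2 take the largest amplitude $d\le1/(4N+2)$, so that $X\ge d/2=\Omega(h^{-1})$.

*Biased probes.* In cases 3 and 4, conditionally on $\nu$, draw independent probes $\zeta_k=\pm1$ with means $-\nu\vartheta_k$. We have $f(\varepsilon+\zeta,1)-f(\zeta,1)\ge2\varepsilon\zeta$. Since $\varepsilon_k$ is fixed before $\zeta_k$ is drawn,

$$X\ge-2\sum_{k<N}\vartheta_k\,\mathbb E[\nu\varepsilon_k]+2\eta\sum_{k<N}(\mathbb Eu_k^2-d^2)-\eta d^2.\tag{16}$$

Let $P_\pm$ be the laws of the probes given $\nu=\pm1$, and let $\hat\nu=\mathbb E[\nu\mid\zeta_0,\dots,\zeta_{N-1}]$. Then

$$\mathbb E\hat\nu^2=\sum\frac{(P_+-P_-)^2}{2(P_++P_-)}\le\sum\big(\sqrt{P_+}-\sqrt{P_-}\big)^2=2-2\prod_k\sqrt{1-\vartheta_k^2}\le2\sum_k\vartheta_k^2.\tag{17}$$

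*Case 3.* Take $d=1/256$ and $\vartheta_k=\vartheta=d/(4\sqrt N)$. By the second fact, $|u_{N-1}|\le1$ and (17),

$$\mathbb E[\nu u_{N-1}]=\mathbb E[\hat\nu u_{N-1}]\le d/2.$$

Now (15) and (16) give $X\ge\vartheta d=\Omega(h^{-1/2})$.

*Case 4.* Take the largest amplitude $d\le N^{-3/2}/4$, and set $\vartheta_k=2d(N-k)$. Then (17) gives $\mathbb E\hat\nu^2\le1/2$. Summation by parts yields

$$\sum_{k<N}\vartheta_k\varepsilon_k=2d\sum_{k<N}u_k-2dNu_{-1}-2Nd^2\nu.$$

Substituting this into (16) and using the first fact, we get

$$X\ge2\sum_{k<N}\mathbb E(u_k-\nu d)^2-d^2.$$

For each of the $H$ indices with $H<k<N$, the second fact gives

$$\mathbb E(u_k-\nu d)^2\ge d^2(1-\mathbb E\hat\nu^2)\ge d^2/2.$$

Hence $X\ge(H-1)d^2=\Omega(h^{-2})$. ∎
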